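# The Price of Conditioning: How Often a Jointly Multicalibrated Predictor Must Be Updated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noarov and Roth showed that a property which is elicitable only conditionally on another can be multicalibrated jointly with it. Their argument nests one patching loop inside another, so each level of conditioning multiplies the number of updates by $\epsilon^{-2}$, where $\epsilon$ is the error. We determine how much of this cost is necessary, for hierarchies of $k$ levels and groups that arrive one at a time.

Under Lipschitz assumptions alone, a polynomial cost per level is unavoidable. For scalar levels the worst-case number of updates is $\epsilon^{-k/2-O(\sqrt k)}$. For vector-valued levels it is $O(\epsilon^{-(k+1)})$, and no smaller exponent holds in every dimension.

If the levels are also anti-Lipschitz, the number falls to $O(\epsilon^{-2}\log^{2(k-1)}(1/\epsilon))$, and no smaller power of the logarithm holds in every dimension. Each lower bound uses one fixed finite-dimensional property and applies to all learners, including those with randomized predictors.

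## 1 Introduction

Let $D$ be a distribution over examples $(x,y)$, and suppose that we want to predict a statistic of the label $y$ from the features $x$. Many statistics are defined by an equation: the value $\gamma$ is correct for a label distribution $P$ when $\mathbb E_{y\sim P}V(\gamma,y)=0$. For the mean, $V(\gamma,y)=\gamma-y$. A predictor $f$ is *multicalibrated* (Hébert-Johnson et al., 2018) if
$$\mathbb E[V(\gamma,y)\mid f(x)=\gamma,\ x\in G]\approx 0$$
for its predictions $\gamma$ and for all groups $G$ of interest.

The usual algorithm waits for a group on which $f$ has error above $\epsilon$, patches $f$ there, and repeats. When $V$ is the gradient of a smooth convex loss, each patch lowers the expected loss by $\Omega(\epsilon^2)$. There are then $O(\epsilon^{-2})$ updates, whichever groups turn up.

Noarov and Roth (2023) tied multicalibration to *elicitability*, that is, to the existence of a loss that the statistic minimizes. They also treated pairs whose second member has a loss only once the first is fixed, such as a location and the spread around it. Their Algorithm 3 recalibrates the second coordinate whenever the first has changed. Its update bound is therefore a product of two single-level bounds, which is $O(\epsilon^{-4})$ in our accounting. For $k$ levels the same argument gives $O(\epsilon^{-2k})$. The argument never uses which groups occur, and their Appendix C relies on this fact.

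**Our motivation.** Sample complexity does not detect any cost of conditioning. It is $\tilde\Theta(\epsilon^{-(k+2)})$ both for $k$ conditional levels (Lu et al., 2026) and for a $k$-dimensional mean (Collina et al., 2026a). Yet the mean needs only $O(\epsilon^{-2})$ updates. This leaves three questions.

1. Can some other algorithm handle conditional levels with $O(\epsilon^{-2})$ updates?
2. If not, what does each level cost?
3. Which of the regularity assumptions of Noarov and Roth affect the answer?

### 1.1 Our results

The table bounds the worst-case number of updates for $k\ge2$ levels, each of dimension $d$. Here $\Lambda=\log(1/\epsilon)$, and constants are omitted.

| Assumptions | Levels | Lower bound | Upper bound |
|---|---|---|---|
| Lipschitz | $d=1$ | $\epsilon^{-(k+1)/2}$ | $\epsilon^{-(k/2+2\sqrt k+6)}$ |
| Lipschitz | any $d$ | $\epsilon^{-(k+1)d/(d+1)}$ | $\epsilon^{-(k+1)}$ |
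| also anti-Lipschitz | $d\ge9$ | $\epsilon^{-2}\Lambda^{2(k-1)-O(k/d)}$ | $\epsilon^{-2}\Lambda^{2(k-1)}$ |
| also anti-Lipschitz | $d=1$, $k\ge28$ | $\epsilon^{-2}\Lambda^{\lfloor k/14\rfloor-3/2}$ | $\epsilon^{-2}\Lambda^{2(k-1)}$ |

1. **The costs of the levels must multiply.** An auditor can drive the levels like the wheels of an odometer. Already four scalar levels, or two levels of dimension three, need polynomially more than $\epsilon^{-2}$ updates. See Section 3.
2. **Even with the anti-Lipschitz assumption, each level costs a squared logarithm.** This holds, as $d$ grows, when every level is simply a mean given the earlier ones. See Section 4.
3. **Algorithms match these costs.** Without that assumption, the price of a scalar level tends to $\epsilon^{-1/2}$ as $k$ grows, and the price of a vector level tends to $\epsilon^{-1}$ as $d$ grows. For the scalar pairs of Noarov and Roth, $O(\epsilon^{-2}\Lambda^2)$ updates suffice and $\Omega(\epsilon^{-2})$ can be necessary. See Section 5.

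The lower bounds concern learners that gain access to a group when it is presented. They do not cover a learner that is given the final group family in advance. We also do not determine the exact exponents for each fixed pair $(k,d)$.

### 1.2 Additional related work

**Multicalibration.** The nested algorithm originates with Jung et al. (2021), for means and moments. Deng et al. (2023) give a general update bound assuming a potential function, and Haghtalab et al. (2023) give update bounds for multiclass prediction. Our model of arriving groups resembles the bias bounties of Globus-Harris et al. (2022). Lower bounds of order $\epsilon^{-2}$ are familiar from boosting (Freund, 1995) and agreement protocols (Aaronson, 2005).

The closest work on hierarchies is Lu et al. (2026). Like Collina et al. (2026a,b), it counts samples or online rounds rather than groups. We know of no earlier lower bound on updates that separates conditionally elicitable properties from elicitable ones. Lemma 1 adapts an idea of Collina et al. (2026a): expanding a test function in group indicators shows that calibration forces accuracy.

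**Property elicitation.** Conditional elicitability is due to Emmer et al. (2015). Some conditional pairs have a joint loss (Fissler and Ziegel, 2016). Jia (2026) shows that identifying a central moment can take far fewer dimensions than eliciting it through an identifiable report.

**Analytic tools.** Appendix B bounds the squared increments of a sequence of nested solutions. Numerical analysts study this as quasi-orthogonality and obtain bounds of the form $T^{1-\delta}$ for $T$ steps (Feischl, 2022; Gantumur, 2026; Feischl and Niederkofler, 2026). Our polylogarithmic bound uses the triangular structure and the subdivision argument of Young (1936). Lemma 3 is a discrete version of the classical proof of Privalov's theorem, that the Hilbert transform preserves Hölder continuity. The bound for pairs uses standard chaining (Dudley, 1967).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|g\|=(\mathbb E|g(x)|^2)^{1/2}$. The label distribution given $x$ is $Y_x$. We fix a family $\mathcal P$ of label distributions that is closed under mixtures, and consider data distributions with $Y_x\in\mathcal P$. Implicit constants may depend on $k$, $d$ and the constants in the assumptions below.

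### 2.1 Conditionally elicitable hierarchies

Let $C=[-1,1]^d$. A prediction is $\gamma=(\gamma^1,\dots,\gamma^k)\in C^k$, and an identification function is $V=(V^1,\dots,V^k)$ with $V^j(\gamma,y)\in\mathbb R^d$. Put $V(\gamma,P)=\mathbb E_{y\sim P}V(\gamma,y)$.

**Assumption 1 (Lipschitz hierarchy).** For every $P\in\mathcal P$:

- (a) $V(\cdot,P)$ is $L$-Lipschitz.
- (b) $V^j(\gamma,P)$ depends only on $\gamma^{\le j}$. It is the gradient in $\gamma^j$ of a convex score $S^j(\gamma^j;\gamma^{<j},P)$ with a unique minimizer.
- (c) Each coordinate of $V(\gamma,P)$ is nonpositive when that coordinate of $\gamma$ equals $-1$, and nonnegative when it equals $1$.

For scalar pairs this follows, after rescaling, from Assumptions 1, 3 and 4 of Noarov and Roth when the roots lie in the prediction range.

By (a) and (c), each coordinate satisfies $-L(1-\gamma_i)\le V_i(\gamma,P)\le L(1+\gamma_i)$. Hence
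$$\gamma^j-V^j(\gamma,P)/L\in C. \tag{1}$$
This gradient step lowers $S^j$ by at least $|V^j|^2/(2L)$. The minimizer $\Gamma^j(\gamma^{<j},P)$ of $S^j$ is therefore the unique zero of $V^j$. Solving the levels in order defines the property $\Gamma(P)$, the unique zero of $V(\cdot,P)$.

The next assumption imposes Assumption 2 of Noarov and Roth at every level.

**Assumption 2 (Anti-Lipschitz).** For all $j$, $\gamma$ and $P$, we have $|\gamma^j-\Gamma^j(\gamma^{<j},P)|\le L_a|V^j(\gamma,P)|$.

### 2.2 Joint multicalibration and update complexity

A predictor $f$ takes finitely many values in $C^k$. It may use an independent random seed, which groups $G\subseteq\mathcal X$ do not see. Let $Y_{G,\gamma}$ be the label distribution given $f=\gamma$ and $x\in G$. Define
$$\mathrm{err}(f,G)^2=\sum_\gamma\Pr[f=\gamma,\ x\in G]\,|V(\gamma,Y_{G,\gamma})|^2,$$
$$\mathrm{ECE}(f,G)=\sum_\gamma\Pr[f=\gamma,\ x\in G]\,|V(\gamma,Y_{G,\gamma})|\ \le\ \mathrm{err}(f,G).$$
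For one level, $\mathrm{err}^2$ is the quantity that Noarov and Roth bound by $\alpha$. For several levels we sum over all prediction vectors, as Lu et al. do. The joint definition of Noarov and Roth is weaker, since it bounds each row and column of the prediction grid separately.

**Definition 1 (Update complexity).** A learner who knows $D$ plays against an auditor. In round $t=0,1,\dots$, the learner announces a predictor $f_t$ that depends on $x$ only through its membership in $G_1,\dots,G_t$. The auditor then presents any group $G_{t+1}$ with $\mathrm{err}(f_t,G_{t+1})>\epsilon$, if one exists. The *update complexity* $U(\epsilon)$ is the largest number of groups that the auditor can force, over all $D$.

One update may change the whole predictor arbitrarily. Our upper bounds use deterministic predictors. Our lower bounds allow randomized ones and produce violations even in ECE. They rest on the following immediate observation.

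**Observation 1.** Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N$ be finite $\sigma$-fields on $\mathcal X$. Suppose that for each $t<N$, every predictor depending only on $\mathcal F_t$ and its seed has ECE above $\epsilon$ on some $G\in\mathcal F_{t+1}$. Then $U(\epsilon)\ge N$.

### 2.3 Two classical results

**Fact 1 (Kirszbraun, 1934).** A 1-Lipschitz map from a subset of $\mathbb R^a$ to $\mathbb R^b$ has a 1-Lipschitz extension to $\mathbb R^a$.

By projecting, we can keep the extension inside any closed convex set that contains the original values.

**Fact 2 (Dvoretzky and Erdős, 1951).** Let $Z$ be simple random walk on $\mathbb Z^d$, where $d\ge3$. If $\psi>0$ is decreasing and $\sum_i\psi(2^i)^{d-2}<\infty$, then almost surely $|Z_u|\ge\sqrt u\,\psi(u)$ for all large $u$.

The labels in our examples are tuples of functions. Only countably many are used over all values of $\epsilon$, so they can be coded as real numbers. We take $\mathcal P$ to be all distributions on this countable set.

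## 3 Polynomial lower bounds for Lipschitz hierarchies

Let $\varphi(a)=\mathrm{sign}(a)\,(|a|-\tfrac12)_+$, applied coordinatewise.

**Definition 2 (The flat hierarchy).** A label is $y=(\mu,h^1,\dots,h^k)$, where $\mu\in(0,1]$ and each $h^j:C^{j-1}\to[-\frac12,\frac12]^d$ is 1-Lipschitz. In particular, $h^1$ is a constant. Set
$$V^j(\gamma,y)=\mu\gamma^j+\varphi(\gamma^j)-h^j(\gamma^{<j}).$$

Assumption 1 holds with $L=2+\sqrt k$, and every score is strictly convex. Each coordinate behaves like a median lying in a region of low density.

**Theorem 1 (The costs of the levels multiply).** For all $k\ge2$ and $d\ge1$, the flat hierarchy has
$$U(\epsilon)=\Omega\big(\epsilon^{-(k+1)d/(d+1)}+\epsilon^{-2}\big).$$

When $\mu$ is small, a small change in the expected label forces a large change in the prediction. The next level is then evaluated at a new location, where the learner knows nothing about it. We make each of the first $k-1$ levels pass through $n$ locations for every location of the levels before it.

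*Proof.* Fix an integer $b\ge2$ and put
$$n=b^d,\qquad r=\frac1{8b},\qquad \mu=\frac1{8n}.$$
List the grid $\{0,\frac1{2b},\dots,\frac{b-1}{2b}\}^d$ as $p_1=0,p_2,\dots,p_n$, with consecutive points at distance $1/(2b)=4r$. Let $B_i=\{a:|a-p_i|_\infty\le r\}$. Distinct boxes are at distance at least $2r$.

**Two martingales.** A *clock* $Z_1,\dots,Z_n$ starts at $\mu p_1=0$. Suppose that $Z_i=\mu p_i$ and the clock has not halted, and let $e$ be the unit vector from $p_i$ to $p_{i+1}$.

- With probability $n/(n+1)$, it moves to $\mu p_{i+1}=Z_i+\frac r{2n}e$.
- Otherwise it moves to $Z_i-\frac r2e$ and halts there.

This is a martingale. Its norm is at most $r$, because $|\mu p_i|\le r/2$. With probability at least $\exp(-1)$, it never halts.

A *walk* $Z_0,\dots,Z_{n^2}$ starts at $0$, takes fair steps $\pm\frac r{2n}$ along the first axis, and halts on reaching norm $r$. By Kolmogorov's inequality, it halts with probability at most $1/4$.

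**The distribution.** Take independent processes $Z^v$: a clock for each word $v\in[n]^{j-1}$ with $j<k$, and a walk for each $v\in[n]^{k-1}$. The feature $x$ is their joint outcome.

The label of $x$ has slope $\mu$. Its function $h^j$ equals the final value of $Z^v$ throughout $B_{v_1}\times\dots\times B_{v_{j-1}}$. Any two such values differ by at most $2r$, so Fact 1 extends $h^j$ to a valid label.

**The filtration.** Order the times $\tau\in[n]^{k-1}\times\{0,\dots,n^2\}$ lexicographically. At time $\tau$, reveal the value of $Z^{\tau_{<j}}$ at index $\tau_j$, for each $j\le k$. Let $\mathcal F_\tau$ record everything revealed so far. Each *current* process $Z^{\tau_{<j}}$ has then been revealed exactly up to index $\tau_j$.

Let $E_\tau\in\mathcal F_\tau$ be the event that none of the $k$ current processes has yet halted. Then $\Pr[E_\tau]\ge \exp(-k)$. If $\tau_k<n^2$, split $E_\tau$ into groups $G^+$ and $G^-$ according to the next step of the current walk. Both are measurable at the next time.

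**Every predictor fails.** Let $f$ depend only on $\mathcal F_\tau$ and its seed. Fix a value $\gamma$ that it takes on $E_\tau$. The two events $\{f=\gamma\}\cap G^\pm$ have equal probability. There are two cases.

- Suppose $\gamma^j\notin B_{\tau_j}$ for some $j<k$, and take the least such $j$. Then $h^j(\gamma^{<j})$ is the final value of the current clock at level $j$. Its conditional mean on either event is $\mu p_{\tau_j}$. The level-$j$ residual on either event is therefore $\mu(\gamma^j-p_{\tau_j})+\varphi(\gamma^j)$. This has norm at least $\mu r=r/(8n)$, because $\varphi$ is nondecreasing and $\varphi(p_{\tau_j})=0$.
- Otherwise, $h^k(\gamma^{<k})$ is the final value of the current walk. Its conditional means on the two events are at distance $r/n$. The two residual norms therefore sum to at least $r/n$.

In both cases the average of the two residual norms is at least $r/(8n)$. Summing over $\gamma$ gives
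$$\mathrm{ECE}(f,G^+)+\mathrm{ECE}(f,G^-)\ \ge\ \Pr[E_\tau]\frac r{8n}\ \ge\ \frac{\exp(-k)}{64\,b^{d+1}}.$$

There are $n^{k+1}$ times with $\tau_k<n^2$. By Observation 1, $U(\epsilon)\ge b^{d(k+1)}$ whenever $\epsilon<\exp(-k)\,b^{-(d+1)}/128$. Taking the largest such $b$ gives the first term of the bound.

For the second term, let $n$ be arbitrary and set $h^j=0$ for $j<k$. Let $h^k$ be constant, equal to the final value of a single walk with $r=1/2$. The second case now applies to every $\gamma$. It forces $n^2$ updates at error $\Omega(1/n)$. ∎

## 4 Logarithmic lower bounds for anti-Lipschitz hierarchies

Assumption 2 rules out the amplification used above. A smaller cost remains, even for the simplest hierarchy.

**Definition 3 (Nested means).** A label is $y=(h^1,\dots,h^k)$, where each $h^j:C^{j-1}\to C$ is 1-Lipschitz. Set $V^j(\gamma,y)=\gamma^j-h^j(\gamma^{<j})$.

Assumptions 1 and 2 hold with $L=1+\sqrt k$ and $L_a=1$.

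**Theorem 2 (Each level costs a squared logarithm).** For $k\ge2$ and $d\ge9$, nested means have
$$U(\epsilon)=\Omega\Big(\epsilon^{-2}\,\big(\log\tfrac1\epsilon\big)^{2(k-1)-\frac{6(2k-1)}{d-2}}\Big).$$
For $d=1$ and $k\ge28$, they have $U(\epsilon)=\Omega\big(\epsilon^{-2}(\log\frac1\epsilon)^{\lfloor k/14\rfloor-3/2}\big)$.

The first level will follow a random walk. Each later label will be a Hilbert transform of that walk, formed as a backward sum minus a forward sum. Each sum is rougher than the walk by a logarithmic factor, but this roughness cancels in the difference, so the label is Lipschitz. Conditioning on the past removes the forward sum and destroys the cancellation. The prediction therefore moves logarithmically faster, and the next level repeats the gain.

### 4.1 Three lemmas

**Lemma 1 (Calibration forces accuracy).** For nested means and every $\eta>0$, there is $K=K(\eta,k,d)$ with the following property. Let $\mathcal F$ be a finite $\sigma$-field, and let $P$ be the label distribution given $\mathcal F$. Suppose $f$ depends only on $\mathcal F$ and its seed, and $\mathrm{ECE}(f,G)\le\epsilon$ for all $G\in\mathcal F$. Then $\Pr[|f-\Gamma(P)|>K\epsilon]\le\eta$.

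*Proof.* Put $z=(f-\Gamma(P))/\epsilon$ and list its $kd$ scalar coordinates level by level. Since the labels are 1-Lipschitz,
$$V_i(f,P)/\epsilon=z_i+e_i,\qquad |e_i|\le|z_{<i}|.$$

An $\mathcal F$-measurable weight $a\in[0,1]$ is an average of group indicators. Hence $|\mathbb E[a\,\phi(f)V_i(f,P)]|\le\epsilon$ for every complex function $\phi$ with $|\phi|\le1$. For complex weights with $|a|\le1$, the bound is $4\epsilon$. An exponential in $z$ factors into such a weight and a function of $f$, so
$$\big|\mathbb E\big[\exp(\mathrm i\langle\omega,z\rangle)(z_i+e_i)\big]\big|\le4\quad\text{for all }\omega\in\mathbb R^{kd}.$$

The functions $\psi(a)=a/(1+a^2)=\int_0^\infty e^{-\omega}\sin(\omega a)\,d\omega$ and $(1-|a|)_+$ are Fourier transforms of measures of total variation 1. For $r,s>0$, put $\chi=\prod_{l<i}(1-|z_l|/s)_+$. Integrating the last display gives
$$\big|\mathbb E[\chi\,\psi(z_i/r)(z_i+e_i)]\big|\le4.$$
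Now $\psi(z_i/r)z_i\ge\frac r2\mathbf 1[|z_i|\ge r]$, and $|\chi\,\psi(z_i/r)\,e_i|\le s\sqrt{kd}/2$. Therefore
$$\Pr[|z_i|\ge r]\le\mathbb E[1-\chi]+\frac{8+s\sqrt{kd}}r.$$

Induct on $i$, noting that $\chi=1$ when $i=1$. The tail bounds for earlier coordinates make the first term uniformly small for large $s$. Taking $r$ large then makes the second term small. A union bound over coordinates finishes the proof. ∎

**Lemma 2 (A regular walk).** Let $d\ge3$. There is $c>0$ such that for all large $N$, with $\kappa=(\ln N)^{3/(d-2)}$, there is a martingale $(W_t,\mathcal F_t)_{t=0}^N$ in $\mathbb Z^d$ on a finite probability space, with $W_0=0$, satisfying:

1. $|W_t-W_s|\le\kappa\sqrt{|t-s|}$ always, for all $s,t$.
2. For each $t<N$, there is an event $E_t\in\mathcal F_t$ of probability at least $c$ on which $|W_{t+1}-W_t|=1$ and $|W_t-W_s|\ge\sqrt{t-s}/\kappa$ for all $0\le s<t$.

*Proof.* Let $Z$ be simple random walk, with its natural filtration. Set $W_{t+1}-W_t=a_t(Z_{t+1}-Z_t)$. Here $a_t=1$ if
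$$|W_t-W_{2^i\lfloor t/2^i\rfloor}|\le\kappa2^{i/2}/14\quad\text{for all }i\ge0\text{ with }2^i\le N,$$
and $a_t=0$ otherwise.

Once $\kappa\ge14$, the increment of $W$ over a dyadic interval of length $2^i$ is at most $\kappa2^{i/2}/14+1\le\kappa2^{i/2}/7$. Every interval splits into dyadic intervals, with at most two of each length. Since $2/(1-2^{-1/2})<7$, this proves the first claim.

Azuma's inequality, applied in each coordinate, gives
$$\Pr[a_t=0]\le\beta:=2d(1+\log_2N)\exp\big(-\kappa^2/(392d)\big).$$
Thus the increments of the martingale $Z-W$ have second moment at most $\beta$.

Fix $t$ and consider the window $[\max(0,t-2^{i+1}),t]$. By Doob's inequality, $Z-W$ moves more than $2^{i/2}/(2\kappa)$ from its value at the start of this window with probability at most $8\kappa^2\beta$. Take a union bound over $i$ and use $\kappa^2\beta\log N\to0$. With probability $1-o(1)$, we have $a_t=1$ and
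$$|(Z_t-Z_s)-(W_t-W_s)|\le\sqrt{t-s}/\kappa\quad\text{for all }s<t.$$

The walk $Z$ has positive probability of never returning to $0$. Together with Fact 2, this gives $c,c_1>0$ such that, with probability at least $2c$,
$$|Z_u|\ge c_1\sqrt u\,(\ln2u)^{-2/(d-2)}\quad\text{for all }u\ge1.$$
For large $N$ and $u\le N$, the right side is at least $2\sqrt u/\kappa$. Reversing time at $t$ and combining the last two displays proves the second claim. ∎

Extend $W$ to all integer times by keeping it constant before $0$ and after $N$. Define
$$A_t^{n,\pm}=\sum_{u=1}^n\frac{W_t-W_{t\pm u}}u,\qquad \lambda_n(\Delta)=\sum_{\Delta<u\le n}\frac1u.$$

**Lemma 3 (The two sums have the same rough part).** For $s<t$, $\Delta=t-s$ and either sign,
$$\big|A_t^{n,\pm}-A_s^{n,\pm}-\lambda_n(\Delta)(W_t-W_s)\big|\le7\kappa\sqrt{\min(\Delta,n)}.$$

*Proof.* The terms with $u\le\min(\Delta,n)$ contribute at most $2\kappa\sum_u u^{-1/2}\le4\kappa\sqrt{\min(\Delta,n)}$. This settles the case $\Delta\ge n$.

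If $\Delta<n$, the other terms sum to
$$\lambda_n(\Delta)(W_t-W_s)-\sum_{\Delta<u\le n}\frac{W_{t\pm u}-W_{s\pm u}}u.$$
Let $R_v=\sum_{\Delta<u\le v}(W_{t\pm u}-W_{s\pm u})$. After cancellation, $R_v$ is a sum of $\Delta$ increments of $W$, each over $v-\Delta$ steps. Hence $|R_v|\le\kappa\Delta\sqrt v$. Summation by parts bounds the last sum in the display by
$$\frac{|R_n|}n+\sum_{\Delta<v<n}\frac{|R_v|}{v(v+1)}\le\kappa\sqrt\Delta+2\kappa\sqrt\Delta.\qquad∎$$

### 4.2 Proof of Theorem 2

Let $q$ be a large integer, put $N=q^{2k}$, and take $W$ from Lemma 2. The feature $x$ is the underlying outcome. Since $d\ge9$, we have $\kappa^2=o(\ln q)$. For $2\le j\le k$, put
$$n_j=q^{2(k-j+1)},\qquad g=\frac{\ln q}{28\kappa^2},\qquad w_j=\frac{g^{j-2}}{14\kappa^2}.$$
Define a path $\gamma_t$ and label values $H_t$ by $\gamma_t^1=W_t$, $H_t^1=W_N$ and
$$\gamma_t^j=w_jA_t^{n_j,-},\qquad H_t^j=w_j\big(A_t^{n_j,-}-A_t^{n_j,+}\big)\qquad(2\le j\le k).$$

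Because $W$ is a martingale, $\mathbb E[H_t\mid\mathcal F_t]=\gamma_t$. On $E_t$ we also have
$$\big|\mathbb E[H_t^k\mid\mathcal F_{t+1}]-\gamma_t^k\big|=w_k\sum_{u\le q^2}\frac1u\ \ge\ 2w_k\ln q=4g^{k-1}. \tag{2}$$

**The label values are Lipschitz.** We claim that on $E_t$, for $0\le s<t$ and $j\ge2$,
$$|H_t^j-H_s^j|\le|\gamma_t^{<j}-\gamma_s^{<j}|. \tag{3}$$
Put $\Delta=t-s$. By Lemma 3, the left side is at most $14\kappa w_j\sqrt{\min(\Delta,n_j)}$. There are three cases.

- If $j=2$, this is at most $\sqrt\Delta/\kappa\le|W_t-W_s|$.
- If $j\ge3$ and $\Delta>qn_j$, it equals $g^{j-2}\sqrt{n_j}/\kappa$. This is again at most $\sqrt\Delta/\kappa$, because $g^{j-2}\le\sqrt q$ for large $q$.
- If $j\ge3$ and $\Delta\le qn_j=n_{j-1}/q$, then $\lambda_{n_{j-1}}(\Delta)\ge\ln(q/2)$. For large $q$, Lemma 3 gives
$$|\gamma_t^{j-1}-\gamma_s^{j-1}|\ge w_{j-1}\Big(\frac{\ln(q/2)}\kappa-7\kappa\Big)\sqrt\Delta\ \ge\ w_{j-1}\frac{\ln q}{2\kappa}\sqrt\Delta=14\kappa w_j\sqrt\Delta.$$

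This proves (3).

**The distribution.** We have $|A_t^{n,\pm}|\le2\kappa\sqrt n$, $\sqrt{n_j}\le\sqrt N/q$, and $4w_j\le q$ for large $q$. So every $\gamma_t^j$ and $H_t^j$ has norm at most $\kappa\sqrt N$. Divide all of them by $\kappa\sqrt N$, keeping the notation. They now lie in $C$.

For each $x$, prescribe $h^j(\gamma_t^{<j})=H_t^j$ at every time $t$ with $x\in E_t$. By (3) and Fact 1, these values extend to a valid label, which we assign to $x$.

**Every predictor fails.** Let $P_t$ be the label distribution given $\mathcal F_t$. On $E_t$ we have $V(\gamma_t,P_t)=0$, so $\Gamma(P_t)=\gamma_t$. By (2), on $E_t$,
$$L\,|\Gamma(P_{t+1})-\Gamma(P_t)|\ \ge\ |V(\gamma_t,P_{t+1})|\ \ge\ \delta_q:=\frac{4g^{k-1}}{\kappa\sqrt N}.$$

Suppose a predictor based on $\mathcal F_t$ has ECE at most $\epsilon$ on every group in $\mathcal F_{t+1}$. Apply Lemma 1 with $\eta=c/3$ to both $\sigma$-fields. With positive probability, $E_t$ holds and the prediction is within $K\epsilon$ of both $\Gamma(P_t)$ and $\Gamma(P_{t+1})$. This forces $\delta_q\le2KL\epsilon$.

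Observation 1 therefore gives $U(\epsilon)\ge N$ whenever $\epsilon<\delta_q/(2KL)$. Finally,
$$N\delta_q^2=\Theta\Big((\ln N)^{2(k-1)-\frac{6(2k-1)}{d-2}}\Big),$$
and $\delta_{q+1}/\delta_q\to1$. Taking the largest admissible $q$ proves the first bound.

For the scalar bound, use $\lfloor k/14\rfloor$ levels of dimension 14. Regard each coordinate as its own level, and pad to $k$ levels with labels equal to zero. This is an instance of scalar nested means, and the same argument gives the exponent $\lfloor k/14\rfloor-3/2$. ∎

## 5 Matching algorithms

The first algorithm takes one gradient step for each group. It has no inner loop.

> **Algorithm 1: Patch.** Start from $f=0$. On receiving $G$, let $u(x)=\mathbf 1[x\in G]\,V(f(x),Y_{G,f(x)})$. Choose a level $j$ that maximizes $\|u^j\|$, and replace $f^j$ by $f^j-u^j/L$.

**Theorem 3 (Guarantees of Algorithm 1).** Under Assumption 1, Algorithm 1 makes $O(\epsilon^{-(k+1)})$ updates.

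For the other two algorithms, let $\mathcal F_t$ be generated by $G_1,\dots,G_t$. Let $P_t$ be the label distribution given $\mathcal F_t$, and put $M_t(\gamma)=V(\gamma,P_t)$. These algorithms keep a prediction for each atom of $\mathcal F_t$. They establish update bounds, and we make no claim about their time or sample efficiency.

> **Algorithm 2: Refit.** In round $t$, announce $f_t=\Gamma(P_t)$.

**Theorem 4 (Guarantees of Algorithm 2).** Under Assumptions 1 and 2, Algorithm 2 makes $O(\epsilon^{-2}\log^{2(k-1)}(1/\epsilon))$ updates. If $k=2$ and $d=1$, the same bound holds under Assumption 1 alone.

The last algorithm is for scalar levels. It tries to reuse earlier predictions, because each new value exposes an unexplored part of the next level. Put $\theta=\epsilon/(4\sqrt k)$.

To *set level $j$* at time $t$, let $F(a)=M_t^j(f^{<j},a)$. Test $-1$, then $1$, and then the successive midpoints of a bisection search for the zero of $F$. Take for $f^j$ the first tested point with $|F|\le\theta$.

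> **Algorithm 3: LazyBisection.** At time $0$, set all levels in order. At time $t\ge1$, do the following on each atom. If $|M_t^j(f_{t-1})|\le2\theta$ for every $j$, keep the prediction. Otherwise the least offending level $j$ *fires*, and levels $j,\dots,k$ are set again in order.

**Theorem 5 (Guarantees of Algorithm 3).** Under Assumption 1 with $d=1$, Algorithm 3 makes $O(\epsilon^{-(k/2+2\sqrt k+6)})$ updates.

The proofs are in Appendices A, B and C.

## 6 Applications

**Location and spread.** Consider labels in $[0,1]$ with positive densities that share an upper bound. The median and the median absolute deviation are identified by
$$V^1=\mathbf 1[y\le\gamma^1]-\tfrac12,\qquad V^2=\mathbf 1[|y-\gamma^1|\le\gamma^2]-\tfrac12.$$
After rescaling, Assumption 1 holds. Theorem 4 gives $O(\epsilon^{-2}\log^2(1/\epsilon))$ updates, with no uniform lower bound on the densities.

**Multistage estimators.** Suppose each stage averages a bounded Lipschitz function of the earlier estimates, as in repeated winsorization. Assumption 2 then holds, and any fixed number of stages needs $\tilde O(\epsilon^{-2})$ updates. Theorem 1 shows that this guarantee does not extend to general stages whose estimating equations can be nearly flat.

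## A Guarantees for Patch (Proof of Theorem 3)

Normalize the scores so that $S^j(0;\cdot,\cdot)=0$. Then $S^j$ is a line integral of $V^j$, so it is bounded and linear in $P$. Integrating Assumption 1(a) along a segment gives, with $P$ suppressed,
$$|S^j(a;v)-S^j(a';v)-S^j(a;v')+S^j(a';v')|\le L\,|a-a'|\,|v-v'|. \tag{4}$$

Let $\Phi^j=\mathbb E\,S^j(f^j(x);f^{<j}(x),Y_x)$, and consider an update at level $j$. It keeps the predictions in $C^k$, by (1). Since $\|u\|=\mathrm{err}(f,G)$, we have $\|u^j\|\ge\epsilon/\sqrt k$. Also $\mathbb E\langle V^j(f(x),Y_x),u^j(x)\rangle=\|u^j\|^2$. The update has three effects.

- By smoothness, $\Phi^j$ falls by at least $\|u^j\|^2/(2L)\ge\epsilon\|u^j\|/(2L\sqrt k)$.
- For $i<j$, $\Phi^i$ is unchanged.
- For $i>j$, $\Phi^i$ rises by at most $\sqrt d\,\|u^j\|$, by (4) with $a'=0$.

Let $\ell_j$ be the sum of $\|u^j\|$ over the updates at level $j$ among the first $T$. Since $\Phi^j$ is bounded,
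$$\epsilon\,\ell_j=O\Big(1+\sum_{i<j}\ell_i\Big).$$
By induction, $\ell_j=O(\epsilon^{-j})$. Hence $T\le\sqrt k\sum_j\ell_j/\epsilon=O(\epsilon^{-(k+1)})$. ∎

## B Guarantees for Refit (Proof of Theorem 4)

Fix a play with groups $G_1,\dots,G_T$, where $T\ge2$. For each $\gamma$, the process $M_t(\gamma)$ is a bounded martingale in the randomness of $x$. The sets $\{f_{t-1}=\gamma\}\cap G_t$ belong to $\mathcal F_t$. So for any deterministic learner, Jensen's inequality gives
$$\epsilon^2<\mathbb E|M_t(f_{t-1})|^2. \tag{5}$$

**Anti-Lipschitz hierarchies.** Since $M_t(f_t)=0$, inequality (5) gives $T\epsilon^2\le L^2\sum_t\|f_t-f_{t-1}\|^2$.

Extend $f_t$ and $\mathcal F_t$ to all integers, keeping them constant before $0$ and after $T$. Put $n=\lceil\log_2T\rceil$ and
$$a_j^2=\max_{\Delta\in\{1,2,4,\dots,2^n\}}\ \frac1\Delta\sum_t\|f_t^j-f_{t-\Delta}^j\|^2.$$
It suffices to show that $a_j=O(n^{j-1})$. This gives $T\epsilon^2=O(\log^{2(k-1)}T)$, which implies the stated bound.

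Fix $j$ and let $\Phi(s,t)=\mathbb E\,S^j(f_s^j;f_t^{<j},Y_x)$. By the gradient step (1), a score exceeds its minimum by at least $|V^j|^2/(2L)$. For $s\le t$, condition on $\mathcal F_t$ and apply Assumption 2 to obtain
$$\Phi(s,t)-\Phi(t,t)\ge\frac{\|f_s^j-f_t^j\|^2}{2LL_a^2}. \tag{6}$$

Define $\Psi(\Delta)=\sum_t[\Phi(t-\Delta,t)-\Phi(t,t)]$. At most $T+\Delta$ terms are nonzero, so $\Psi(2^n)/2^n=O(1)$. Shifting the index in one copy of $\Psi(\Delta)$ gives
$$2\Psi(\Delta)-\Psi(2\Delta)=\sum_t\big[\Phi(t-\Delta,t)-\Phi(t-2\Delta,t)-\Phi(t-\Delta,t-\Delta)+\Phi(t-2\Delta,t-\Delta)\big].$$
By (4), each term is at most $L\,\|f^j_{t-\Delta}-f^j_{t-2\Delta}\|\,\|f_t^{<j}-f_{t-\Delta}^{<j}\|$. For dyadic $\Delta<2^n$, Cauchy–Schwarz then yields
$$\frac{\Psi(\Delta)}\Delta-\frac{\Psi(2\Delta)}{2\Delta}\le\frac L2\,a_j\sum_{i<j}a_i.$$
Sum this over the scales from $\Delta$ upward, apply (6), and maximize over $\Delta$. The result is
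$$a_j^2=O\Big(1+n\,a_j\sum_{i<j}a_i\Big).$$
Induction gives $a_j=O(n^{j-1})$.

**Scalar pairs.** Here $M_t(f_{t-1})=(M_t-M_{t-1})(f_{t-1})$. Generation $i$ of the dyadic subdivision of $[-1,1]^2$ has $4^i$ squares. For each square $Q$, let $X_t^Q$ be $M_t$ at its center minus $M_t$ at the center of its parent. For the root square, take $X_t^Q=M_t(0)$.

In generation $i$, each $X^Q$ is a martingale bounded by $O(2^{-i})$. Put $\xi_{i,t}^2=\sum_Q|X_t^Q-X_{t-1}^Q|^2$, where the sum is over that generation. Orthogonality of martingale increments gives $\sum_t\mathbb E\,\xi_{i,t}^2=O(1)$.

By Lipschitz continuity, for some $m=O(\log(1/\epsilon))$,
$$\sup_\gamma|(M_t-M_{t-1})(\gamma)|\le\frac\epsilon2+\sum_{i\le m}\xi_{i,t}.$$
Minkowski's inequality and (5) now give $\epsilon\sqrt T\le\epsilon\sqrt T/2+O(m)$, as required. ∎

## C Guarantees for LazyBisection (Proof of Theorem 5)

Fix a play with $T$ groups, and put $\delta=\sqrt\theta$. We use the following consequence of the orthogonality of martingale increments.

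$(*)$ Among successive intervals delimited by stopping times, the expected number over which a bounded martingale moves by at least $a$ is $O(a^{-2})$.

Let $R_j$ be the expected number of firings of levels $1,\dots,j$, with $R_0=0$. Each coordinate of $M_t$ has magnitude at most $2L$. So (5) gives
$$\epsilon^2<4k\theta^2+4kL^2\Pr[\text{a level fires at time }t].$$
Since $4k\theta^2=\epsilon^2/4$, it follows that $T=O(R_k\theta^{-2})$. We will show that for $0\le i<j\le k$,
$$1+R_j=\tilde O\big((1+R_i+\delta^{-j-2})\,\delta^{-(j-i)}\,\theta^{-2}\big), \tag{7}$$
where $\tilde O$ hides powers of $\log(1/\theta)$.

**Epochs.** For each $x$, divide time into epochs. An epoch starts at time $0$, and a new one starts whenever either of the following occurs:

- one of the levels $1,\dots,i$ fires;
- for some $l\le j$, the function $M_t^l$ differs by more than $\delta$ in supremum norm from its value at the start of the current epoch.

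In the second case, some $M^l$ has moved by at least $\delta/2$ at a point of a fixed net of $[-1,1]^j$ of size $O(\delta^{-j})$. By $(*)$, the expected number of epochs is $O(1+R_i+\delta^{-j-2})$.

**Distinct predictions in an epoch.** Condition on the history at the start of an epoch. The prefix $f^{\le i}$ is constant during it. Let $i\le l<j$, and suppose that a value $v$ of $f^{\le l}$ first occurs in the epoch at time $s$. Condition on $\mathcal F_s$ and write $F_t=M_t^{l+1}(v,\cdot)$.

Consider the values of $f^{l+1}$ that accompany $v$ in this epoch. Set aside $\pm1$ and at most one value inherited from the previous epoch. Each remaining value is the midpoint of a dyadic interval $[a,b]$ with
$$F_t(a)<-\theta\quad\text{and}\quad F_t(b)>\theta$$
at some time $t\ge s$ in the epoch. By Lipschitz continuity, only $O(\log(1/\theta))$ dyadic generations can occur.

Within the epoch $|F_t-F_s|\le2\delta$, so such an interval satisfies $F_s(a)<2\delta$ and $F_s(b)>-2\delta$. In each generation, the intervals satisfying these two inequalities are consecutive, because $F_s$ is nondecreasing. After discarding the first and the last, their increments $F_s(b)-F_s(a)$ sum to at most $4\delta$.

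Each $F_t(b)-F_t(a)$ is a nonnegative martingale. By the maximal inequality, it ever reaches $2\theta$ with probability at most $(F_s(b)-F_s(a))/(2\theta)$. Each generation therefore contributes at most $2+2\delta/\theta=O(1/\delta)$ values in expectation.

Thus every prefix has $\tilde O(1/\delta)$ extensions in conditional expectation. By induction, for $i\le l\le j$, the expected number of distinct values of $f^{\le l}$ in the epoch is $\tilde O(\delta^{-(l-i)})$.

**Firings in an epoch.** Let $i<l\le j$. Charge a firing of level $l$ at time $t$ to the value $v=f_{t-1}^{\le l}$, in the epoch containing $t-1$. Between two firings charged to $v$, level $l$ must be set again with $f^{\le l}=v$. At that moment $|M^l(v)|\le\theta$, whereas $|M^l(v)|>2\theta$ at the next such firing. By $(*)$, applied from the first occurrence of $v$ in the epoch, its expected charge is $O(\theta^{-2})$.

Multiplying the three bounds, and adding the $R_i$ firings of earlier levels, proves (7).

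**Solving the recurrence.** Split the levels into consecutive blocks of at most $m=\lceil2\sqrt k\rceil$ levels, using at most $\sqrt k/2+1$ blocks. Suppose the $p$-th block ends at level $j$. Since $\delta=\sqrt\theta$, induction with (7) gives
$$1+R_j=\tilde O\big(\theta^{-(j/2+m/2+1+2p)}\big).$$
For $j=k$, the exponent is at most $k/2+2\sqrt k+7/2$. Therefore
$$T=O(R_k\theta^{-2})=O\big(\epsilon^{-(k/2+2\sqrt k+6)}\big).\qquad∎$$
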